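\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathrm{P}}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{condition*}{Condition}
\newtheorem{remark}{Remark}

\title{Extremal Index of Network Sampling Processes:\\
a Proof without Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avrachenkov, Markovich and Sreedharan showed that a stationary sequence of
samples satisfying the mixing conditions $D(u_n)$ and $D''(u_n)$ has extremal
index $C'(1,1)-1$, where $C$ is the copula of two consecutive samples. Their
derivation quotes a limit theorem whose usual proof cuts the sample into large
and small blocks. We give a short self-contained proof that does not partition
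the sample. The first hitting time of a high level has a nonincreasing
probability mass function, and one inclusion of events then shows that its
hazard rate is almost constant. The proof comes with an explicit error bound.
The same formula for the hitting time yields the lower bound on the extremal
index of PageRank sampling in a few lines.

\medskip\noindent
\textbf{Key-words:} Network sampling, extremal index, copula, first hitting
time.
\end{abstract}

\section{Introduction}

A random walk that explores a large network reports a dependent sequence of
observations $X_1,X_2,\ldots$, such as the degrees of the visited nodes. If
nodes with large values tend to be adjacent, large observations arrive in
clusters, and the walk needs longer to find its first one than independent
sampling would. The extremal index (EI) measures this slowdown.

\begin{definition}[\cite{Leadbetter}]\label{def:ei}
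Let $\{X_n\}_{n\ge1}$ be stationary with marginal distribution function $F$,
and put $M_n=\max\{X_1,\ldots,X_n\}$. A number $\theta\in[0,1]$ is the
extremal index of the sequence if every $\tau\in(0,\infty)$ admits thresholds
$u_n$ with
\[
n(1-F(u_n))\to\tau
\qquad\text{and}\qquad
\PP(M_n\le u_n)\to e^{-\theta\tau}.
\]
\end{definition}

Avrachenkov, Markovich and Sreedharan \cite{AMS} proposed EI as a criterion for
comparing sampling algorithms. Their main result \cite[Proposition~1]{AMS}
computes it from the copula of $(X_1,X_2)$ under two mixing conditions. They
obtain it by rewriting the formula
$\theta=\lim_n\PP(X_2\le u_n\mid X_1>u_n)$ of Leadbetter and Nandagopalan
\cite{LN}, and the difficulty lies in that formula. It also follows from the
results of O'Brien \cite{OBrien} and of Chernick, Hsing and McCormick
\cite{CHM}. Related expressions in terms of tail dependence are given in
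\cite{FF}.

The proofs known to us approximate $\PP(M_n\le u_n)$ by a product over many
blocks, separated by gaps, and then study a single block. Quantitative
treatments include \cite{Segers,FFT} and Novak's method of recurrent
inequalities \cite{Novak}. The most economical form of the block argument that
we know is the recursion of Abadi and Saussol \cite[Theorem~7]{AS}, which
follows Galves and Schmitt \cite{GS}.

\subsection*{Our contributions}

We prove the result of \cite{AMS}, including the existence of EI, directly from
the two conditions. The only outside fact used is Sklar's theorem, which
defines the copula. Let $T$ be the first time a threshold is exceeded. We show
that $\PP(T=k+1)$ is close to $d\,\PP(T>k)$, where $d$ is the probability of a
downcrossing. Both quantities are compared with the probability of one event,
which is squeezed between two sums of consecutive values of $\PP(T=\cdot)$.

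The monotonicity of $\PP(T=k)$ is not new. It comes from the classical identity
relating hitting and return times, and is used in \cite{HLV,AS,AZ} to extract
local information from a limit law. The corresponding decomposition of the
event that a block contains an exceedance appears in \cite{OBrien}. Our
contribution is to use this monotonicity in the opposite direction, to prove the
limit law, in place of the factorization over blocks.

Section~\ref{sec:calc} contains the proof and compares it with the block
argument. Section~\ref{sec:appl} treats PageRank sampling and the first hitting
time, and Section~\ref{sec:concl} concludes.

\section{Calculation of the Extremal Index}\label{sec:calc}

For a finite set $I$ of positive integers, write $M(I)=\max_{i\in I}X_i$. We
take the two conditions in the form given in \cite{AMS}.

\begin{condition*}[$D(u_n)$]
There are positive integers $l_n=o(n)$ and numbers $\alpha_n\to0$ such that,
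whenever $\min J-\max I>l_n$,
\[
\bigl|\PP(M(I\cup J)\le u_n)-\PP(M(I)\le u_n)\,\PP(M(J)\le u_n)\bigr|
\le\alpha_n .
\]
\end{condition*}

\begin{condition*}[$D''(u_n)$]
There are positive integers $r_n=o(n)$ with $l_n/r_n\to0$ and
$n\alpha_n/r_n\to0$ such that
\[
\varepsilon_n:=\sum_{j=2}^{r_n}\PP(X_j\le u_n<X_{j+1}\mid X_1>u_n)\to0 .
\]
\end{condition*}

In particular $r_n\to\infty$. By Sklar's theorem \cite{Nelsen} there is a
copula $C$ with $\PP(X_1\le y,X_2\le z)=C(F(y),F(z))$ for all $y,z$. If $F$ is
not continuous, any such copula will do. Its derivative at $(1,1)$ along the
diagonal is
\[
C'(1,1)=\lim_{x\uparrow1}\frac{1-C(x,x)}{1-x}.
\]
The existence of this limit is implicit in the statement of \cite{AMS}.
Remark~\ref{rem:converse} shows that it is also necessary for EI to exist.

\begin{proposition}\label{prop:main}
Let $\{X_n\}$ be stationary, and let $D(u_n)$ and $D''(u_n)$ hold for some
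thresholds with $n(1-F(u_n))\to\tau_0\in(0,\infty)$. If $C'(1,1)$ exists, then
the extremal index exists and
\[
\theta=C'(1,1)-1,\qquad 0\le\theta\le1 .
\]
\end{proposition}

\begin{proof}
Fix $n$, drop it from the notation, and put $s=l+r$. Let
$T=\inf\{i\ge1:X_i>u\}$ and
\[
q_k=\PP(T>k),\qquad f_k=\PP(T=k),\qquad
p=\PP(X_1>u),\qquad d=\PP(X_1>u\ge X_2).
\]
By stationarity $q_{k-1}=\PP(X_2,\ldots,X_k\le u)$, so that
\begin{equation}\label{eq:mono}
f_k=q_{k-1}-q_k=\PP(X_1>u,\ X_2,\ldots,X_k\le u).
\end{equation}
Hence $f_k$ is nonincreasing, with $f_1=p$ and $f_2=d$. For $k\ge0$ consider
the event
\[
G_k=\{T>k\}\cap\{X_i>u\text{ for some }i\text{ with }k+l<i\le k+s\}.
\]
We estimate $\PP(G_k)/r$ in two ways.

\smallskip\noindent
\emph{By mixing, it is close to $d\,q_k$.}
If $X_2\le u$ and a later term exceeds $u$, an upcrossing has occurred. So
\eqref{eq:mono} and $D''$ give $0\le d-f_j\le p\varepsilon$ for $2\le j\le r$,
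and therefore
\begin{equation}\label{eq:local}
|\PP(T\le r)-rd|\le p+rp\varepsilon .
\end{equation}
Condition $D$, with $I=\{1,\ldots,k\}$ and $J=\{k+l+1,\ldots,k+s\}$, gives
$|\PP(G_k)-q_k\PP(T\le r)|\le\alpha$ (for $k=0$ the difference is zero). Thus
\begin{equation}\label{eq:mix}
\bigl|\PP(G_k)/r-d\,q_k\bigr|\le\eta:=(\alpha+p)/r+p\varepsilon .
\end{equation}

\smallskip\noindent
\emph{By monotonicity, it is close to $f_{k+1}$.}
We have
\begin{equation}\label{eq:incl}
\{k+l<T\le k+s\}\subseteq G_k\subseteq\{k<T\le k+s\},
\end{equation}
so $rf_{k+s}\le\PP(G_k)\le sf_{k+1}$. Both $\PP(G_k)/r$ and $f_{k+1}$ therefore
lie in the interval $[f_{k+s},(s/r)f_{k+1}]$. Its length is
$(f_{k+1}-f_{k+s})+(l/r)f_{k+1}$. Summed over $k\ge0$, the first term
telescopes to at most $sp$, and the second contributes at most $l/r$.

\smallskip\noindent
\emph{Comparison.}
Since $q_0=1$ and $q_{k+1}=(1-d)q_k+(d\,q_k-f_{k+1})$, the two estimates give,
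for every $m\ge1$,
\begin{equation}\label{eq:main}
\bigl|\PP(M_m\le u)-(1-d)^m\bigr|
\le\sum_{k=0}^{m-1}|d\,q_k-f_{k+1}|
\le sp+\frac lr+m\eta .
\end{equation}

Now let $n\to\infty$. As $np\to\tau_0$, the two conditions give $sp\to0$,
$l/r\to0$ and $n\eta\to0$. So the bound in \eqref{eq:main} tends to zero
whenever $m=O(n)$. With $x=F(u)=1-p$,
\[
\frac dp=\frac{x-C(x,x)}{1-x}\longrightarrow C'(1,1)-1=:\theta ,
\]
and $\theta\in[0,1]$ because $0\le d\le p$. Given $\tau>0$, use for the sample
size $m$ the threshold $u_n$ with $n=\lceil m\tau_0/\tau\rceil$. Then
$mp\to\tau$ and $md\to\theta\tau$ as $m\to\infty$, and \eqref{eq:main} gives
$\PP(M_m\le u_n)\to e^{-\theta\tau}$.
\end{proof}

The following remarks cover the other readings of the statement and the
extension given in \cite{AMS}. None is needed for the proof above.

\begin{remark}\label{rem:converse}
One may assume the existence of EI instead of that of $C'(1,1)$. Let $w_n$ be
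the thresholds of Definition~\ref{def:ei} for $\tau_0$. Then
\[
|\PP(M_n\le u_n)-\PP(M_n\le w_n)|\le n|F(u_n)-F(w_n)|\to0 ,
\]
so \eqref{eq:main} gives $(1-d)^n\to e^{-\theta\tau_0}$, that is,
$d/p\to\theta$. In other words, $(x-C(x,x))/(1-x)\to\theta$ along
$x_n=F(u_n)$. For a general $x\uparrow1$, the choice
$n=\lfloor\tau_0/(1-x)\rfloor$ gives $x-x_n=o(1-x)$. Copulas are Lipschitz, so
the limit holds along all $x\uparrow1$. Thus $C'(1,1)$ exists and equals
$1+\theta$.
\end{remark}

\begin{remark}
Condition $D(u_n)$ is often stated only for indices up to $n$, and both
conditions are then assumed for thresholds $u_n(\tau)$ for each $\tau$. In that
setting apply \eqref{eq:main} with $m=n-s$, which involves no index beyond $n$,
and note that $0\le q_{n-s}-q_n\le sp\to0$. The conclusion is the same.
\end{remark}

\begin{remark}
For fixed $k\ge2$, the condition $D^{(k)}(u_n)$ of \cite{CHM} says precisely
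that $n(f_k-f_r)\to0$, by \eqref{eq:mono}. If it is assumed in place of
$\varepsilon_n\to0$, take $d=f_k$ and replace \eqref{eq:local} by
$|\PP(T\le r)-rd|\le kp+r(f_k-f_r)$. The rest of the argument is unchanged.
Let $C_j(x)$ be the diagonal of a copula of $(X_1,\ldots,X_j)$. Then
$d=C_{k-1}(x)-C_k(x)$, so $\theta=C_k'(1)-C_{k-1}'(1)$ whenever these
derivatives exist. This is \cite[Remark~1]{AMS}.
\end{remark}

\subsection{Comparison with the block argument}

The local estimate \eqref{eq:local} is standard, and the block proofs need it
too. The difference lies in the passage from the scale $r$ to the scale $n$.
Even in its recursive form \cite{AS}, the block argument cuts the sample into
blocks, bounds the cost of deleting a gap, factors off the blocks one by one,
accounts for the incomplete last block, and converts a power of the block
probability into an exponential. Here these steps are replaced by the inclusion
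\eqref{eq:incl} and the sum \eqref{eq:main}. The recursive block argument is
itself not long, so the saving over it is in the number of separate estimates
rather than in pages. The middle term of \eqref{eq:main} also controls the
individual probabilities $\PP(T=k)$, as we use in Section~\ref{sec:hit}.

\section{Applications to Network Sampling Processes}\label{sec:appl}

\subsection{Lower bound for PageRank}

In PageRank sampling, the walker makes an ordinary step with probability $c$.
With probability $1-c$, independently of the past, it restarts from a fixed
distribution. Let the walk be stationary, and let $X_i$ be a fixed function of
its $i$th state, for example the degree. The next result is
\cite[Proposition~2]{AMS}, where it is derived from O'Brien's representation of
EI. The identity \eqref{eq:mono} is enough.

\begin{proposition}
If the PageRank samples have extremal index $\theta$, then $\theta\ge1-c$.
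\end{proposition}

\begin{proof}
Take thresholds $u=u_n(\tau)$ as in Definition~\ref{def:ei}, and let $A$ be the
event that the step from time $1$ to time $2$ is a restart. The event
$A\cap\{X_2,\ldots,X_k\le u\}$ is independent of $X_1$, and by the union bound
it has probability at least $1-c-(k-1)p$. So \eqref{eq:mono} gives
$f_k\ge p\,(1-c-(k-1)p)$. Summing over $k\le n$,
\[
\PP(M_n>u)\ge(1-c)\,np-(np)^2/2 .
\]
In the limit, $\theta\tau\ge1-e^{-\theta\tau}\ge(1-c)\tau-\tau^2/2$. Divide by
$\tau$ and let $\tau\to0$.
\end{proof}

\subsection{Distribution of the first hitting time}\label{sec:hit}

The time a sampler needs to find a large value is geometric, up to a vanishing
error in total variation. See \cite{AZ} for local limit theorems of this kind
for dynamical systems.

\begin{proposition}
Under the assumptions of Proposition~\ref{prop:main}, suppose that $\theta>0$.
Let $T_n$ be the first time $u_n$ is exceeded, and let
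$d_n=\PP(X_1>u_n\ge X_2)$. Then
\[
\sum_{k\ge1}\bigl|\PP(T_n=k)-d_n(1-d_n)^{k-1}\bigr|\to0 .
\]
\end{proposition}

\begin{proof}
Fix a positive integer $K$, put $m=Kn$, and let $\Delta$ be the right-hand side
of \eqref{eq:main}, so that $\Delta\to0$. We have $|q_k-(1-d)^k|\le\Delta$ for
all $k\le m$, and
\[
|f_{k+1}-d(1-d)^k|\le|f_{k+1}-d\,q_k|+d\,|q_k-(1-d)^k| .
\]
The first $m$ terms of the series therefore add up to at most $(1+md)\Delta$,
which tends to zero. The remaining terms add up to at most $q_m+(1-d)^m$, which
tends to $2e^{-K\theta\tau_0}$. Let $K\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The copula formula for the extremal index follows from estimating the
probability of one event in two ways. The mixing conditions compare it with the
probability that a threshold has not yet been exceeded, and stationarity alone
compares it with the probability that the first exceedance comes at the next
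step. This proves the existence and the value of the index together, from a
single sequence of thresholds and with no continuity assumption on the marginal
distribution.

\begin{thebibliography}{99}

\bibitem{AS}
M.~Abadi and B.~Saussol.
Hitting and returning to rare events for all alpha-mixing processes.
\emph{Stochastic Process. Appl.}, 121:314--323, 2011. arXiv:1003.4856.

\bibitem{AZ}
M.~Auer and R.~Zweim\"uller.
Local limit theorems for hitting times and return times of small sets.
arXiv:2312.14581.

\bibitem{AMS}
K.~Avrachenkov, N.~M. Markovich, and J.~K. Sreedharan.
Distribution and dependence of extremes in network sampling processes.
Inria Research Report 8578, 2015. arXiv:1408.2529.

\bibitem{CHM}
M.~R. Chernick, T.~Hsing, and W.~P. McCormick.
Calculating the extremal index for a class of stationary sequences.
\emph{Adv. Appl. Probab.}, 23:835--850, 1991.

\bibitem{FF}
M.~Ferreira and H.~Ferreira.
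On extremal dependence: some contributions.
\emph{TEST}, 21:566--583, 2012.

\bibitem{FFT}
A.~C.~M. Freitas, J.~M. Freitas, and M.~Todd.
Speed of convergence for laws of rare events and escape rates.
\emph{Stochastic Process. Appl.}, 125:1653--1687, 2015. arXiv:1401.4206.

\bibitem{GS}
A.~Galves and B.~Schmitt.
Occurrence times of rare events for mixing dynamical systems.
\emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.}, 52:267--281, 1990.

\bibitem{HLV}
N.~Haydn, Y.~Lacroix, and S.~Vaienti.
Hitting and return times in ergodic dynamical systems.
\emph{Ann. Probab.}, 33:2043--2050, 2005.

\bibitem{Leadbetter}
M.~R. Leadbetter.
Extremes and local dependence in stationary sequences.
\emph{Z. Wahrsch. Verw. Gebiete}, 65:291--306, 1983.

\bibitem{LN}
M.~R. Leadbetter and S.~Nandagopalan.
On exceedance point processes for stationary sequences under mild oscillation
restrictions.
In \emph{Extreme Value Theory}, Lecture Notes in Statistics 51, pages 69--80.
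Springer, 1989.

\bibitem{Nelsen}
R.~B. Nelsen.
\emph{An Introduction to Copulas}. Springer, second edition, 2006.

\bibitem{Novak}
S.~Y. Novak.
\emph{Extreme Value Methods with Applications to Finance}. CRC Press, 2011.

\bibitem{OBrien}
G.~L. O'Brien.
Extreme values for stationary and Markov sequences.
\emph{Ann. Probab.}, 15:281--291, 1987.

\bibitem{Segers}
J.~Segers.
Rare events, temporal dependence, and the extremal index.
\emph{J. Appl. Probab.}, 43:463--485, 2006.

\end{thebibliography}
\end{document}
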